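# How Sporadic Can Decentralized Federated Learning Be? A Square-Root Cut Law for Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL), clients minimize the average of their losses over a network whose links can be used only occasionally. We determine, up to logarithmic factors, which link budgets suffice for smooth strongly convex losses in high dimension and at high accuracy. Let $\kappa_S$ be the share of the condition number contributed by a set $S$ of clients. Learning is possible if and only if every cut $(S,S^c)$ can carry about $1+\sqrt{\min\{\kappa_S,\kappa_{S^c}\}}$ models. The law holds on every graph and for arbitrary randomized protocols with unlimited local computation. The main ingredient is an accelerated method that contacts each set $S$ in only $\tilde O(1+\sqrt{\kappa_S})$ rounds in expectation, for all sets at once. Acceleration, accelerated variance reduction and gradient sliding correspond to particular choices of $S$. On a planar grid of $m$ clients with condition number $\kappa\ge m$, the optimal traffic is $\tilde\Theta(\sqrt{\kappa/m})$ models per link. This is a factor $m$ below that of the optimal gossip method.

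## 1 Introduction

DFL replaces the server of federated learning by exchanges between neighbors. Links and processors differ in cost, so a method should use some of them far less often than others. Zehtabi et al. (2025) call this *sporadicity*. Their framework, DSpodFL, gives each link and each client its own activation probability. They bound the resulting error, and they compare algorithms by a weighted count of link uses and gradient steps.

**Motivation and key challenges.** Such guarantees describe one algorithm under a given pattern of use. They do not say how much use the learning problem requires. The usual lower bounds do not settle this either, since they count global rounds, restrict the form of the iterates, and are tight only on specially chosen graphs. We ask:

> *On a given network, how rarely can each link and each client be used if the clients must still learn the optimal model?*

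The main difficulty is that savings at different scales conflict. Full-gradient acceleration uses few rounds but involves everyone in each. Sampling one client at a time spares individuals but crosses large cuts too often. A fixed minibatch size is wasteful for groups of intermediate size.

**Contributions.** Suppose that each of the $m$ losses $F_i$ is $\mu$-strongly convex and $\beta_i$-smooth. For a set $S$ of clients, define

$$\kappa_S=\frac1{m\mu}\sum_{i\in S}\beta_i,\qquad \tau(S)=1+\sqrt{\min\{\kappa_S,\kappa_{S^c}\}}. \tag{1}$$

- *One method for all groups of clients* (Theorem 4.5). Nested Polling contacts each set $S$ in $\tilde O(1+\sqrt{\kappa_S})$ rounds in expectation, without being told which sets matter. It allows stochastic gradients and needs no similarity between the losses.
- *The feasible budgets of every network* (Theorem 4.8). Up to logarithms, link budgets suffice exactly when every cut $(S,S^c)$ can carry $\tau(S)$ models. Necessity is proved in bits, with no span or oracle assumption.
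- *Consequences* (Section 5). The least weighted traffic is given by a linear program over cuts. A planar grid needs no more traffic per link than a bounded-degree expander, up to logarithms.

## 2 Related Works

Table 1 compares the number of rounds in which a set of $s$ clients is contacted.

| Method | $s=1$ | $s=\sqrt m$ | $s=m/2$ |
|---|---|---|---|
| Accelerated gradient descent | $\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Katyusha, batch size $1$ | $\sqrt{\kappa/m}$ | $\sqrt\kappa$ | $\sqrt{m\kappa}$ |
| Katyusha, batch size $\sqrt m$ | $\sqrt{\kappa/m}$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| **Nested Polling** | $\sqrt{\kappa/m}$ | $\sqrt\kappa/m^{1/4}$ | $\sqrt\kappa$ |

*Table 1: Equal $\beta_i$ and $\kappa=\beta_i/\mu\ge m$, with logarithms omitted. The last row matches the lower bound.*

**Decentralized and sporadic methods.** Scaman et al. (2017) and Kovalev et al. (2021) find the optimal number of gossip rounds on worst-case networks with a given spectral gap. Zehtabi et al. (2026) add gradient tracking to the sporadic model. Tyurin and Richtárik (2024) and Tyurin (2026) obtain optimal running times for stochastic optimization under link delays and bandwidth limits. We study the set of achievable per-link traffic vectors.

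**Sliding and variance reduction.** Accelerated gradient sliding (Lan and Ouyang, 2022; Kovalev et al., 2022) separates the oracle costs of two prescribed parts of an objective. Katyusha (Allen-Zhu, 2017) attains the finite-sum lower bound of Woodworth and Srebro (2016), and its negative momentum is the closest precursor of our analysis. Our method combines three known devices:

- the accelerated step of Auslender and Teboulle (2006);
- nested control variates (Zhou et al., 2018);
- averaging a state with an earlier one, as in Lookahead (Zhang et al., 2019), its nested form (Pushkin and Barba, 2021), and the momentum damping of Carmon et al. (2022).

What we add is an analysis showing that slight damping at every time scale absorbs the sampling errors of all scales.

**Communication lower bounds.** Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) prove bit lower bounds that do not grow with $\kappa$. Vempala et al. (2020) and Ghadiri et al. (2024) study the dependence on dimension and bit length. Arjevani and Shamir (2015) obtain $\sqrt\kappa$ rounds under a structural assumption on the algorithm.

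Our lower bound uses Haar matrices, which also appear in matrix-vector lower bounds (Dereziński et al., 2026). It applies hypercontractivity to rectangles, in the manner of Klartag and Regev (2011). Transferring moment bounds from Gaussian to Haar matrices by a coupling follows Ellis et al. (2024). Chattopadhyay et al. (2014) use cut arguments for network communication complexity. Our routing uses a theorem of Räcke (2008).

## 3 Nested Polling

### 3.1 Setting and Algorithm

Clients $\mathcal M=\{1,\dots,m\}$, with $m\ge2$, are the vertices of an undirected graph $(\mathcal M,\mathcal E)$. They seek the minimizer $\theta^\star\in\mathbb R^n$ of $F=\frac1m\sum_iF_i$. We rescale the losses so that $\mu=1$, and set

$$\kappa=\kappa_{\mathcal M},\qquad \pi_i=\frac{\beta_i}{m\kappa},\qquad Q=[-1,1]^n.$$

We first describe the method with a virtual coordinator. Proposition 4.6 removes it.

**Parameters.** Let $J$ be the least nonnegative integer with $2^J\ge18(J+7)\sqrt\kappa$, and put

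$$\delta=\frac1{J+7},\qquad a=\frac{\delta}{2\sqrt\kappa}.$$

Then $J=O(\ln2\kappa)$, $\delta\le1/7$, and $9\le2^Ja<18$.

**Polls.** The operation $\mathrm{Poll}_j(x,y)$ draws $4^j$ clients independently from $\pi$. If client $i$ is drawn $c_i$ times, put $\omega_i=c_i/(4^j\pi_i)$. The poll returns

$$\frac1m\sum_i\omega_i\big(\nabla F_i(x)-\nabla F_i(y)\big).$$

Only the drawn clients take part. A *full poll* at $\theta$ involves everyone and returns $\nabla F(\theta)$.

For stochastic gradients, fix effort levels $t_i>0$. In $\mathrm{Poll}_j$, a drawn client averages $\lceil2^{j-J}\omega_it_i\rceil$ fresh samples at each of the two points. In a full poll it averages $\lceil t_i\rceil$ samples.

**The procedure $\mathrm{Run}_j(A,y,z,g)$.** The state $(A,y,z)$ consists of a weight, a model and a momentum point. The vector $g$ estimates $\nabla F(y)$.

1. If $j=0$, set $A_2=A+a$ and $x=(Ay+az)/A_2$. With $\Pi_Q$ the projection onto $Q$, set
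$$z_2=\Pi_Q\big(z-a(g+\mathrm{Poll}_0(x,y))\big),\qquad y_2=(Ay+az_2)/A_2 .$$
2. If $j\ge1$, compute
$$\begin{aligned}(A_1,y_1,z_1)&=\mathrm{Run}_{j-1}(A,y,z,g),\\ g_1&=g+\mathrm{Poll}_j(y_1,y),\\ (A_2,y_2,z_2)&=\mathrm{Run}_{j-1}(A_1,y_1,z_1,g_1).\end{aligned}$$
3. In either case, return the damped state
$$A'=(1-\delta)A_2+\delta A,\quad y'=\frac{(1-\delta)A_2y_2+\delta Ay}{A'},\quad z'=(1-\delta)z_2+\delta z. \tag{2}$$

**Stages.** Start from $\theta^{(0)}=0$. In stage $r$, obtain $g$ from a full poll at $\theta^{(r)}$. Let $\theta^{(r+1)}$ be the model returned by $\mathrm{Run}_J(1,\theta^{(r)},\theta^{(r)},g)$.

### 3.2 Key Takeaways from Nested Polling

**Where the square root comes from.** Polls of size $4^j$ occur once per $2^j$ basic steps. A set of sampling probability $p$ is therefore contacted at rate at most $\sum_j2^{-j}\min\{1,4^jp\}=O(\sqrt p)$.

**The role of damping.** The error of a large poll persists for many steps and becomes correlated with the iterates. Equation (2) yields two extra decreases in the potential. One pays for this correlation, and the other pays for the variance of the next poll. Each level gives up a fraction $\delta$ of its progress, so all levels together lose only a constant factor.

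## 4 Convergence Analysis

### 4.1 Definitions and Assumptions

**Assumption 4.1 (Losses).** Each $F_i:\mathbb R^n\to\mathbb R$ is $1$-strongly convex and $\beta_i$-smooth. The scale is fixed by $\|\theta^\star\|\le1$ and $\|\nabla F_i(0)\|\le\beta_i$.

**Assumption 4.2 (Noise and rounding).** Given the past, a gradient sample at client $i$ is unbiased and has variance at most $\sigma_i^2$. The result of each poll may also be perturbed arbitrarily by a vector of norm at most $\eta$. We write

$$\nu=\frac1{m^2}\sum_i\frac{\sigma_i^2}{t_i},\qquad \rho=2\sqrt n\,\eta+\frac{36\nu}{\delta}.$$

**Definition 4.3 (Protocols and budgets).** Clients operate in synchronous iterations, share random coins, and know the graph and all $\beta_i$. Client $i$ knows $F_i$ completely and may compute any measurable function of its information. Neighbors exchange self-delimiting binary packets. Each packet states its iteration number and endpoints, and all its bits are charged, so timing is not a free channel.

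A protocol is *$\varepsilon$-accurate* if, on every instance satisfying Assumption 4.1, each client outputs $\hat\theta_i$ with $\mathbb E\|\hat\theta_i-\theta^\star\|^2\le\varepsilon$. Budgets $(B_e)_{e\in\mathcal E}$ are *$\varepsilon$-feasible* if some $\varepsilon$-accurate protocol never sends more than $B_e$ bits in total over any link $e$. We write $B(\partial S)$ for the total budget of the links between $S$ and $S^c$.

Below, $c$ and $C$ denote positive absolute constants. The statements about bits assume

$$0<\varepsilon\le n^{-8},\qquad n\ge\max\{m^2,\ C\sqrt\kappa\ln(1/\varepsilon)\}. \tag{3}$$

### 4.2 Optimization Error and Contact Counts

The functions $f_i=F_i/(m\pi_i)$ are convex and $\kappa$-smooth, and $F=\sum_i\pi_if_i$. For a function $G$ and a fixed $u\in Q$, define

$$\Phi_G(A,y,z)=A\big(G(y)-G(u)\big)+\tfrac12\|z-u\|^2,$$

$$H(x,y)=\sum_i\pi_i\|\nabla f_i(x)-\nabla f_i(y)\|^2 .$$

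The next lemma treats an inherited gradient error as a linear change of the objective.

**Lemma 4.4 (Descent at every scale).** (Proof in Appendix B.1.) *Let Assumptions 4.1 and 4.2 hold. Fix $0\le j\le J$, $A\ge1$, $y,z,u\in Q$ and $g\in\mathbb R^n$. Put*

$$G(\theta)=F(\theta)+\langle g-\nabla F(y),\theta\rangle,\qquad a_j=(1-\delta)^{j+1}2^ja.$$

*The output of $\mathrm{Run}_j(A,y,z,g)$ has $A'=A+a_j$. The points $y'$, $z'$ and $\bar z=(A'y'-Ay)/a_j$ lie in $Q$, and*

$$\mathbb E\Big[\Phi_G(A',y',z')+\frac\delta2\|z'-z\|^2+\frac\delta2\|\bar z-z\|^2+\frac\delta{2\kappa}H(y',y)\Big]\le\Phi_G(A,y,z)+(j+1)2^ja\rho. \tag{4}$$

**Theorem 4.5 (Acceleration for all subsets at once).** (Proof in Appendix B.2.) *Under Assumptions 4.1 and 4.2, $R$ stages of Nested Polling have the following properties.*

*(a) $\mathbb E\|\theta^{(R)}-\theta^\star\|^2\le\kappa2^{-R}+18(J+2)\rho$.*

*(b) For every $S\subseteq\mathcal M$, the number $X_S$ of polls involving a member of $S$ satisfies*

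$$\mathbb EX_S\le R\big(1+144(J+7)\sqrt{\kappa_S}\big).$$

*(c) Client $i$ uses at most $2\,\mathbb EX_{\{i\}}+2R(J+2)t_i$ gradient samples in expectation.*

This theorem holds in every dimension. With exact arithmetic, the residual error in (a) is $O(\nu\ln^22\kappa)$. Up to logarithms, this is the variance of averaging local sample means of sizes $t_i$. With exact gradients it vanishes.

### 4.3 Sufficient and Necessary Conditions on the Budgets

The coordinator acts on each coordinate separately. We can therefore split its state among many clients and route each piece on a different tree.

**Proposition 4.6 (Sufficiency).** (Proof in Appendix B.3.) *Assume (3), and let $\Lambda=C\ln(2m)\ln(2\kappa)\ln(1/\varepsilon)$. Suppose that*

$$B(\partial S)\ge\Lambda\,n\,\tau(S)\ln(1/\varepsilon)$$

*for every nonempty proper $S\subset\mathcal M$. Then the budgets are $\varepsilon$-feasible.*

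**Proposition 4.7 (Necessity).** (Proof in Appendix B.4.) *Assume (3), and fix a nonempty proper $S\subset\mathcal M$. In the worst case, every $\varepsilon$-accurate protocol sends at least $c\,n\,\tau(S)\ln(1/\varepsilon)$ bits across $\partial S$. This remains true if the losses are quadratic and only one designated client must produce an output.*

### 4.4 Main Theorem and Discussion

The two propositions give the main result.

**Theorem 4.8 (Square-root cut law).** *Assume (3). For any graph, smoothness constants and link budgets, let*

$$\Gamma=\min_{\emptyset\ne S\subsetneq\mathcal M}\ \frac{B(\partial S)}{n\ln(1/\varepsilon)\,\big(1+\sqrt{\min\{\kappa_S,\kappa_{S^c}\}}\big)} .$$

*The budgets are $\varepsilon$-feasible if $\Gamma\ge\Lambda$, and they are not $\varepsilon$-feasible if $\Gamma<c$.*

**The logarithmic gap.** The three factors in $\Lambda$ come from routing, damping, and the number of bits per coordinate. Some lower bound on $n$ in terms of $\kappa$ is unavoidable. For two clients, the cutting-plane protocol of Tsitsiklis and Luo (1987) uses $n^2$ bits times logarithmic factors.

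**Randomly activated links.** Suppose that, as in DSpodFL, link $e$ is active at iteration $k$ with probability $b_e^{(k)}$, independently of the losses. Suppose also that an activation carries at most $P$ bits. Then any algorithm that is $\varepsilon/2$-accurate after $K$ iterations must satisfy

$$\sum_{k\le K}\ \sum_{e\in\partial S}b_e^{(k)}\ge\frac{c\,n\,\tau(S)\ln(1/\varepsilon)}{2P}\qquad\text{for every cut}.$$

To see this, regard the activations as public coins and condition on their number across the cut being at most twice its mean. By Markov's inequality this at most doubles the error, so Proposition 4.7 applies.

## 5 Evaluation on Standard Networks

**Weighted traffic.** Give link $e$ a price $p_e\ge0$ per bit. The transmission cost used by Zehtabi et al. (2025) has this form. By Theorem 4.8, the price of the cheapest feasible budgets is, up to a factor $O(\Lambda)$,

$$n\ln(1/\varepsilon)\cdot\min\Big\{\sum_ep_ex_e:\ x\ge0,\ \ \sum_{e\in\partial S}x_e\ge\tau(S)\text{ for all cuts}\Big\}.$$

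**Traffic on the busiest link.** Take equal $\beta_i$ and $\kappa\ge m$. Up to logarithms, the optimal number of models per link is

$$\sqrt{\frac\kappa m}\ \max_{1\le|S|\le m/2}\frac{\sqrt{|S|}}{|\partial S|}.$$

Thus the relevant graph parameter is a two-dimensional isoperimetric constant. A square grid has $|\partial S|\ge\sqrt{|S|}$ in this range (Bollobás and Leader, 1991). Table 2 compares the result with the optimal gossip method of Scaman et al. (2017), which uses every link in every round.

| Network | Optimal gossip | Acceleration over a spanning tree | Optimum |
|---|---|---|---|
| Ring | $m\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Square grid | $\sqrt{m\kappa}$ | $\sqrt\kappa$ | $\sqrt{\kappa/m}$ |
| Bounded-degree expander | $\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt{\kappa/m}$ |

*Table 2: Models per link, with logarithms omitted.*

Better routing of Katyusha would not give the grid bound. With batch size $q$, its schedule has order $\sqrt\kappa\max\{1,\sqrt m/q\}$ rounds. A square of about $m/q$ clients is contacted in a constant fraction of them and has $O(\sqrt{m/q})$ boundary links. Some link therefore carries $\Omega(\sqrt\kappa/m^{1/4})$ models, whatever $q$ is.

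## 6 Conclusion and Limitations

For smooth strongly convex DFL, cuts are the only obstruction to saving communication, up to logarithms. Each cut needs the square root of the smaller share of the condition number, and one algorithm meets all these requirements together.

The theorem concerns traffic and does not determine wall-clock time. The protocol relays messages over a known graph and chooses when to use each link. When activations cannot be controlled, we prove only necessity. The statements about bits require (3) and use exact local gradients. We do not treat nonconvex losses, and we report no experiments.

## A Intermediary Lemmas

**Lemma A.1 (Poll errors).** *Given the past,*

$$\mathrm{Poll}_j(x,y)=\nabla F(x)-\nabla F(y)+\xi+\zeta,$$

*where $\|\zeta\|\le\eta$, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le4^{-j}H(x,y)+2^{J-j+1}\nu$. The error of a full poll has the same form, with $\mathbb E\|\xi\|^2\le\nu$.*

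*Proof.* Without noise or rounding, the poll averages $4^j$ independent copies of $\nabla f_i(x)-\nabla f_i(y)$ with $i\sim\pi$. This gives the first variance term. Given the draws, the gradient noise has mean zero and variance at most

$$\frac2{m^2}\sum_{i:\,\omega_i>0}\frac{\omega_i^2\sigma_i^2}{2^{j-J}\omega_it_i}.$$

Since $\mathbb E\omega_i=1$, the expectation of this quantity is $2^{J-j+1}\nu$. The claim for a full poll is immediate. ∎

A *decomposition tree* is a tree whose leaves are the clients. Each node is hosted by a client, and each leaf is hosted by itself. Each tree edge $f$ is assigned a graph path $P_f$ between the hosts of its ends. Deleting $f$ splits the leaves into $S_f$ and its complement.

**Lemma A.2 (Räcke, 2008).** *For every connected graph on $m$ vertices with positive capacities $B_e$, there is a probability distribution $(\lambda_T)$ on decomposition trees such that*

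$$\sum_T\lambda_T\sum_{f\in T:\ e\in P_f}B(\partial S_f)\le C\ln(2m)\,B_e\qquad\text{for every link }e.$$

Suppressing internal nodes of degree two does not increase the left side, so we may assume that each tree has at most $2m$ edges. By Carathéodory's theorem, at most $|\mathcal E|+1\le m^2/2$ trees are needed.

The remaining lemmas serve the lower bound. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. For a matrix $W$, let $e_j(W)$ be the $j$-th elementary symmetric polynomial of its eigenvalues.

**Lemma A.3 (Moments of minors).** *Let $U$ be a Haar unitary $N\times N$ matrix, let $1\le j\le N$, and let $q\ge1$ be an integer. Let $P(U)=\sum_{I,K}T_{IK}\det U_{IK}$, where $I$ and $K$ range over the $j$-subsets of $\{1,\dots,N\}$. Then*

$$\|P(U)\|_{L^{2q}}^2\le\Big(\frac{6(j+q)}N\Big)^j\sum_{I,K}|T_{IK}|^2 .$$

*Proof.* **Step 1: One Gaussian vector.** Let $g$ have independent complex Gaussian entries with $\mathbb E|g_l|^2=1$. For a vector $v$ and a complex linear map $L$, put $D=\|L\|_{\rm HS}^2+(q-1)\|L\|_{\rm op}^2$. We claim that

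$$\|v+Lg\|_{L^{2q}}^2\le\|v\|^2+D. \tag{5}$$

Let $X_t=v+\sqrt t\,Lg$ and $\varphi(t)=\mathbb E\|X_t\|^{2q}$. The heat equation and Hölder's inequality give

$$\varphi'(t)=\mathbb E\big[q\|L\|_{\rm HS}^2\|X_t\|^{2q-2}+q(q-1)\|L^*X_t\|^2\|X_t\|^{2q-4}\big]\le qD\,\varphi(t)^{1-1/q}.$$

Integrating $(\varphi^{1/q})'\le D$ over $[0,1]$ proves (5).

**Step 2: A Gaussian matrix.** Let $\iota_g$ denote contraction of an alternating form with $g$, and take the coordinate forms to be orthonormal. For a $k$-form $\psi$, the map $g\mapsto\iota_g\psi$ has squared Hilbert–Schmidt norm $k\|\psi\|^2$, because each coordinate form has $k$ indices. Its operator norm is at most $\|\psi\|$, as one sees by rotating $g$ onto a coordinate axis.

Let $g_1,g_2,\dots$ be independent copies of $g$. For $I=\{i_1<\dots<i_t\}$, put $\iota_I=\iota_{g_{i_t}}\cdots\iota_{g_{i_1}}$. We claim that, for $0\le t\le j$ and any $j$-forms $\psi_I$ indexed by the $t$-subsets of $\{1,\dots,M\}$,

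$$\Big\|\sum_I\iota_I\psi_I\Big\|_{L^{2q}}^2\le(j+q)^t\sum_I\|\psi_I\|^2. \tag{6}$$

The cases $t=0$ and $M=0$ are trivial. Otherwise, split the sum as $X+\iota_{g_M}Y$ according to whether $M\in I$. The forms $X$ and $Y$ do not depend on $g_M$. Applying (5) conditionally, and then the triangle inequality in $L^q$, gives

$$\|X+\iota_{g_M}Y\|_{L^{2q}}^2\le\|X\|_{L^{2q}}^2+(j+q)\|Y\|_{L^{2q}}^2 .$$

Induction on $M$ proves (6).

Now take $t=j$ and $M=N$, and let $\psi_I$ have coordinates $(T_{IK})_K$. For the matrix $Z$ with rows $g_1,\dots,g_N$, we obtain

$$\|P(Z)\|_{L^{2q}}^2\le(j+q)^j\sum_{I,K}|T_{IK}|^2 .$$

**Step 3: Passing to Haar measure.** In the polar decomposition $Z=U|Z|$, the factor $U$ is Haar and independent of $|Z|$. The law of $|Z|$ is invariant under unitary conjugation. By Schur's lemma, the $j$-th exterior power of $|Z|$ has expectation $\gamma$ times the identity, where $\gamma=\mathbb Ee_j(|Z|)/\binom Nj$. Hence $\mathbb E[P(Z)\mid U]=\gamma P(U)$.

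The arithmetic-geometric mean inequality and Jensen's inequality give

$$\gamma\ge\mathbb E|\det Z|^{j/N}\ge\exp\Big(\frac j{2N}\,\mathbb E\ln|\det Z|^2\Big).$$

By Gram–Schmidt, $|\det Z|^2$ is a product of Gamma variables of shapes $1,\dots,N$. A Gamma variable of shape $k$ has expected logarithm at least $\ln(k/2)$. Since $N!\ge(N/e)^N$, we get $\gamma^2\ge(N/6)^j$. Conditional expectation contracts $L^{2q}$, so Step 2 finishes the proof. ∎

**Lemma A.4 (Correlation with rectangles).** *Let $U,V$ be independent Haar unitary $N\times N$ matrices, and let $1\le j\le q=\lfloor N/96\rfloor$. Partition the pairs $(U,V)$ into at most $\mathcal N$ measurable rectangles. Suppose that $|h(U,V)|\le1$, and that on each rectangle $h$ depends on only one of the two matrices. Then*

$$\big|\mathbb E\big[h\,\overline{e_j(U^*V)}\big]\big|\le\mathcal N^{1/(2q)}\,8^{-j}.$$

*Proof.* Let $|f|\le1$ be supported on a set of Haar measure $p$. We have $6(j+q)/N\le1/8$. Duality, Hölder's inequality and Lemma A.3 therefore give

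$$\Big(\sum_{I,K}\big|\mathbb E[f(U)\det U_{IK}]\big|^2\Big)^{1/2}\le p^{1-1/(2q)}\,8^{-j/2}.$$

By Cauchy–Binet, $\overline{e_j(U^*V)}=\sum_{I,K}\det U_{IK}\,\overline{\det V_{IK}}$. By independence and Cauchy–Schwarz, a rectangle of measure $p$ thus contributes at most $p^{1-1/(2q)}8^{-j}$. The measures sum to one, so concavity bounds the total as claimed. ∎

## B Proofs of Main Results

### B.1 Proof of Lemma 4.4

We use induction on $j$. Since $G-F$ is linear and each $f_i$ is convex and $\kappa$-smooth, the function $G$ is $\kappa$-smooth and satisfies

$$G(v)\ge G(x)+\langle\nabla G(x),v-x\rangle+\frac1{2\kappa}H(x,v)\qquad\text{for all }x,v. \tag{7}$$

**Step 1: Weights and averages.** If $j=0$, then $A'-A=(1-\delta)a=a_0$ and $\bar z=z_2$. If $j\ge1$, let $\bar z_1,\bar z_2$ be the points $\bar z$ of the two recursive calls. Then

$$A'-A=2(1-\delta)a_{j-1}=a_j,\qquad \bar z=\tfrac12(\bar z_1+\bar z_2).$$

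All the points in the statement lie in $Q$ by convexity. Note that $Q$ has diameter $2\sqrt n$.

Steps 2 and 3 prove the following bound on the state before damping:

$$\mathbb E\Big[\Phi_G(A_2,y_2,z_2)+\frac{7\delta}{12}\|\bar z-z\|^2\Big]\le\Phi_G(A,y,z)+(j+1)2^ja\rho. \tag{8}$$

**Step 2: The case $j=0$.** We have $y_2-x=a(z_2-z)/A_2$ and $A_2\ge1$. Smoothness gives

$$A_2G(y_2)\le A_2G(x)+a\langle\nabla G(x),z_2-z\rangle+\tfrac12\kappa a^2\|z_2-z\|^2 .$$

Apply (7) at $v=y$ with weight $A$ and at $v=u$ with weight $a$. Since $Ay+au-A_2x=a(u-z)$,

$$A_2G(x)\le AG(y)+aG(u)+a\langle\nabla G(x),z-u\rangle-\frac1{2\kappa}H(x,y).$$

The step uses the direction $\nabla G(x)+\xi+\zeta$, with $\xi,\zeta$ as in Lemma A.1. Optimality of the projection gives

$$a\langle\nabla G(x)+\xi+\zeta,\,z_2-u\rangle\le\tfrac12\|z-u\|^2-\tfrac12\|z_2-u\|^2-\tfrac12\|z_2-z\|^2 .$$

Adding the three inequalities yields

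$$\Phi_G(A_2,y_2,z_2)\le\Phi_G(A,y,z)-\frac{1-\kappa a^2}2\|z_2-z\|^2-\frac{H(x,y)}{2\kappa}-a\langle\xi+\zeta,z_2-u\rangle .$$

Because $\mathbb E\langle\xi,z-u\rangle=0$, the last term has expectation at most

$$\tfrac14\mathbb E\|z_2-z\|^2+a^2\mathbb E\|\xi\|^2+2\sqrt n\,a\eta\ \le\ \tfrac14\mathbb E\|z_2-z\|^2+a^2H(x,y)+a\rho .$$

Here we used $2^{J+1}a\le36$. Finally, $a^2\le1/(2\kappa)$ and $\frac14-\frac12\kappa a^2=\frac14-\frac18\delta^2\ge\frac7{12}\delta$. This proves (8) for $j=0$.

**Step 3: The case $j\ge1$.** Put

$$Z_1=\|z_1-z\|^2,\qquad P_1=\|\bar z_1-z\|^2,\qquad P_2=\|\bar z_2-z_1\|^2 .$$

The induction hypothesis for the first call gives

$$\mathbb E\Big[\Phi_G(A_1,y_1,z_1)+\frac\delta2(Z_1+P_1)+\frac\delta{2\kappa}H(y_1,y)\Big]\le\Phi_G(A,y,z)+j2^{j-1}a\rho. \tag{9}$$

By Lemma A.1, $g_1=\nabla G(y_1)+\xi+\zeta$. The objective associated with the second call is therefore $G+\langle\xi+\zeta,\cdot\rangle$. Apply the induction hypothesis conditionally on the inputs of that call, and use the identity

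$$A_2(y_2-u)-A_1(y_1-u)=a_{j-1}(\bar z_2-u).$$

This gives

$$\mathbb E\Big[\Phi_G(A_2,y_2,z_2)+\frac\delta2P_2\Big]\le\mathbb E\,\Phi_G(A_1,y_1,z_1)+j2^{j-1}a\rho-a_{j-1}\mathbb E\langle\xi+\zeta,\bar z_2-u\rangle. \tag{10}$$

The point $z_1$ is fixed before the poll, so $\mathbb E\langle\xi,z_1-u\rangle=0$. Young's inequality, Lemma A.1 and $a_{j-1}\le2^{j-1}a$ bound the last term of (10) by

$$\frac\delta{16}\mathbb EP_2+\frac{4a_{j-1}^2}\delta\mathbb E\|\xi\|^2+2\sqrt n\,a_{j-1}\eta\ \le\ \frac\delta{16}\mathbb EP_2+\frac{a^2}\delta\mathbb EH(y_1,y)+2^ja\rho .$$

Since $a^2/\delta=\delta/(4\kappa)$, the term in $H$ is absorbed by (9). Adding (9) and (10) gives

$$\mathbb E\Big[\Phi_G(A_2,y_2,z_2)+\frac{7\delta}{16}(Z_1+P_1+P_2)\Big]\le\Phi_G(A,y,z)+(j+1)2^ja\rho .$$

Also $2(\bar z-z)=(z_1-z)+(\bar z_1-z)+(\bar z_2-z_1)$, so $\|\bar z-z\|^2\le\frac34(Z_1+P_1+P_2)$. This proves (8).

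**Step 4: Damping.** Apply (7) with $x=y'$, at $v=y_2$ with weight $(1-\delta)A_2$ and at $v=y$ with weight $\delta A$. The linear terms cancel by (2), leaving

$$A'G(y')+\frac\delta{2\kappa}H(y',y)\le(1-\delta)A_2G(y_2)+\delta AG(y).$$

Moreover,

$$(1-\delta)\|z_2-u\|^2+\delta\|z-u\|^2=\|z'-u\|^2+\delta(1-\delta)\|z_2-z\|^2\ge\|z'-u\|^2+\delta\|z'-z\|^2 .$$

Together these give

$$\Phi_G(A',y',z')+\frac\delta2\|z'-z\|^2+\frac\delta{2\kappa}H(y',y)\le(1-\delta)\Phi_G(A_2,y_2,z_2)+\delta\,\Phi_G(A,y,z).$$

Take expectations and insert (8). Since $\frac7{12}(1-\delta)\ge\frac12$, we obtain (4). ∎

### B.2 Proof of Theorem 4.5

**(a)** Consider a stage starting at $\theta$, with $g=\nabla F(\theta)+\xi+\zeta$. Apply Lemma 4.4 with $j=J$ and $u=\theta^\star$. As in (10), replacing $\Phi_G$ by $\Phi_F$ adds the following term to the right side:

$$-a_J\mathbb E\langle\xi+\zeta,\bar z-u\rangle\le\frac\delta2\mathbb E\|\bar z-\theta\|^2+\frac{a_J^2\nu}{2\delta}+2\sqrt n\,a_J\eta\le\frac\delta2\mathbb E\|\bar z-\theta\|^2+2^Ja\rho .$$

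The term in $\bar z$ is absorbed by the left side of (4).

Let $\Delta_r=\mathbb EF(\theta^{(r)})-F(\theta^\star)$. By strong convexity, the initial potential of stage $r$ has expectation at most $2\Delta_r$. Also $(1-\delta)^{J+1}\ge1/e$, so $a_J\ge9/e>3$. Hence

$$4\Delta_{r+1}\le2\Delta_r+18(J+2)\rho .$$

Since $\Delta_0\le\kappa/2$, we get $\Delta_R\le2^{-R}\kappa/2+9(J+2)\rho$. Strong convexity gives (a).

**(b)** A stage has one full poll, and $2^{J-j}$ polls of size $4^j$ for each $0\le j\le J$. Let $S$ be nonempty and put $p=\sum_{i\in S}\pi_i=\kappa_S/\kappa$. The expected number of polls in a stage that meet $S$ is at most

$$1+2^J\sum_{j\ge0}\min\{2^{-j},2^jp\}\le1+4\cdot2^J\sqrt p .$$

The inequality follows by splitting the sum at $2^j=p^{-1/2}$ into two geometric series. Now use $2^J\le36(J+7)\sqrt\kappa$.

**(c)** A poll of level $j$ involving client $i$ uses at most $2+2\cdot2^{j-J}\omega_it_i$ of its samples. A full poll uses at most $1+t_i$. Sum over all polls and use $\mathbb E\omega_i=1$. ∎

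### B.3 Proof of Proposition 4.6

We run Nested Polling with exact gradients and $R=\lceil\log_2(16\kappa/\varepsilon)\rceil$ stages. By (3), $n,m,\kappa\le1/\varepsilon$, so $R=O(\ln(1/\varepsilon))$.

**Step 1: Splitting the coordinator.** By the cut condition, the links with positive budget form a connected graph. Take the trees of Lemma A.2. There are at most $m^2/2\le n/2$ of them, so those with $\lambda_T\ge1/n$ have total weight at least $1/2$. Divide the $n$ coordinates among these trees, giving tree $T$ at most $\lceil2\lambda_Tn\rceil\le3\lambda_Tn$ coordinates.

Root each tree at a centroid for the leaf weights $\pi_i$. For each tree edge $f$, let $S_f$ be the side away from the root. It has weight at most $1/2$, so $\tau(S_f)=1+\sqrt{\kappa_{S_f}}$.

The host of the root of $T$ stores that tree's coordinates of all the coordinator's vectors. The coordinator only forms linear combinations with input-independent coefficients and projects onto $Q$. Both operations act on each coordinate separately, so the roots perform them locally.

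**Step 2: Implementing a poll.** The public coins determine the participants. Fix a mesh $h$ with $1/h$ an integer.

1. Each root rounds its coordinates of the query points to multiples of $h$ and sends them down its tree to the participants.
2. Each participant assembles the points, computes its own summand of the poll, and rounds it to multiples of $h$.
3. The summands are added exactly on the way up the trees.

A tree edge $f$ is used only if the poll meets $S_f$. It then carries at most three numbers per coordinate of $T$, along the path $P_f$.

Since each $f_i$ is $\kappa$-smooth, the rounding error of a poll is at most $\eta=(\kappa+m)h\sqrt n$. Choose $h=\varepsilon^{\Theta(1)}$ so that

$$36(J+2)\sqrt n\,\eta\le\varepsilon/16\qquad\text{and}\qquad nh^2\le\varepsilon.$$

By Assumption 4.1, every transmitted number has magnitude $O(\kappa\sqrt n+m)$. It therefore takes $w=O(\ln(1/\varepsilon))$ bits. The number of iterations is polynomial in $m$, $\kappa$ and $R$, so packet headers also take $O(w)$ bits. At the end, the roots broadcast the rounded model $\theta^{(R)}$.

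**Step 3: Making the counts deterministic.** Each $X_{S_f}$ is a sum of independent Bernoulli variables. By Theorem 4.5(b), its mean is at most

$$M_f=C_1\,\tau(S_f)\ln(2\kappa)\ln(1/\varepsilon)$$

for a large absolute constant $C_1$. The Chernoff bound gives $\Pr(X_{S_f}\ge6M_f)\le2^{-6M_f}\le1/(2m^3)$. There are at most $m^3$ tree edges in total. With probability at least $1/2$, all of them satisfy $X_{S_f}<6M_f$.

This event depends only on the public coins, so we draw the coins conditionally on it. Theorem 4.5(a) bounds the unconditioned mean squared error by $\varepsilon/8$. The conditioned error is therefore at most $\varepsilon/4$. After the final rounding it is at most $2(\varepsilon/4)+2(nh^2/4)\le\varepsilon$.

**Step 4: Bounding the traffic.** For absolute constants $C_2,C_3,C_4$, the number of bits on link $e$ is at most

$$C_2\sum_T\lambda_T\,nw\sum_{f\in T:\,e\in P_f}M_f\ \le\ \frac{C_3\ln(2\kappa)\ln(1/\varepsilon)}{\Lambda}\sum_T\lambda_T\sum_{f\in T:\,e\in P_f}B(\partial S_f)\ \le\ \frac{C_4}{C}\,B_e .$$

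The first inequality uses the cut condition, and the second uses Lemma A.2. It remains to take the constant $C$ in $\Lambda$ to be at least $C_4$. ∎

### B.4 Proof of Proposition 4.7

Put $L=\ln(1/\varepsilon)$ and $\kappa_*=\min\{\kappa_S,\kappa_{S^c}\}$. Suppose that at most $b$ bits ever cross the cut. The packets crossing it then form one of at most $\mathcal N=2^{b+1}$ transcripts.

For each input distribution below, we fix all coins so that the mean squared error, averaged over the inputs, remains at most $\varepsilon$. The behavior of each side is determined by its own losses and the transcript. By induction on the iterations, the inputs that produce a given transcript form a rectangle. It suffices to show that $\ln\mathcal N=\Omega(n\tau(S)L)$.

**Step 1: Small $\kappa_*$.** Choose a client on the side opposite to the designated output client. Give it the loss $\frac12\|\theta\|^2-\langle v,\theta\rangle$, with $v$ uniform in the unit ball. Give everyone else the loss $\frac12\|\theta\|^2$.

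Then $\theta^\star=v/m$, and the output $\hat\theta$ takes at most $\mathcal N$ values. By Markov's inequality, with probability at least $1/2$,

$$\|v-m\hat\theta\|\le m\sqrt{2\varepsilon}\le\varepsilon^{1/4}.$$

Comparing volumes gives $\mathcal N\varepsilon^{n/4}\ge1/2$. This proves the claim when $\kappa_*<128^2$. From now on, assume $\kappa_*\ge128^2$.

**Step 2: The hard instance.** Let $N=\lfloor n/4\rfloor$ and $\ell=\kappa_*-1$. Choose $\alpha_i\in[0,\beta_i-1]$ such that $\frac1m\sum_i\alpha_i=\ell$ on each side of the cut. This is possible because $\frac1m\sum_{i\in S}(\beta_i-1)\ge\kappa_S-1$, and likewise for $S^c$.

View the first $4N$ coordinates of $\theta$ as $(x,y)\in\mathbb C^N\times\mathbb C^N$. Let $U,V$ be independent Haar unitaries. Set $U_i=U$ on $S$ and $U_i=V$ on $S^c$, and define

$$F_i(\theta)=\tfrac12\|\theta\|^2-\operatorname{Re}x_1+\tfrac14\alpha_i\|y-U_ix\|^2 .$$

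The Hessian of $F_i$ has eigenvalues $1$ and $1+\alpha_i$. Also $\|\nabla F_i(0)\|=1$, and strong convexity gives $\|\theta^\star\|\le1$. So Assumption 4.1 holds.

Put $M=(U+V)/2$ and $W=U^*V$, and let $\mathbf e$ be the first unit vector. The optimality conditions are

$$(1+\ell)y^\star=\ell Mx^\star,\qquad(1+\ell)x^\star-\ell M^*y^\star=\mathbf e .$$

Let $s=\sqrt{1+2\ell}$ and $r=\big(\frac{s-1}{s+1}\big)^2$. Since $M^*M=\frac12I+\frac14(W+W^*)$,

$$(1+\ell)^2I-\ell^2M^*M=\frac{(1+\ell)s}{1-r^2}\,(I-rW)(I-rW^*).$$

Eliminating $y^\star$ and expanding the Poisson kernel gives

$$x^\star=\frac1s\sum_{k\in\mathbb Z}r^{|k|}W^k\mathbf e. \tag{11}$$

**Step 3: The solution correlates with $e_j(W)$.** The matrix $W$ is Haar. We use the following standard facts, valid for $1\le j\le N$ (see Diaconis and Shahshahani, 1994).

- The Schur functions $s_\lambda(W)$ with at most $N$ rows are orthonormal.
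- $e_j=s_{(1^j)}$.
- $\operatorname{tr}W^j=\sum_{t=0}^{j-1}(-1)^ts_{(j-t,1^t)}(W)$.

Thus $\mathbb E|e_j(W)|^2=1$ and $\mathbb E[\operatorname{tr}W^j\,\overline{e_j(W)}]=(-1)^{j-1}$. For $k\ne j$, the expectation with $\operatorname{tr}W^k$ in place of $\operatorname{tr}W^j$ vanishes, by invariance under scalar phases. By conjugation invariance, we may replace $(W^k)_{11}$ by $\operatorname{tr}W^k/N$ in such expectations. Equation (11) therefore gives

$$\big|\mathbb E\big[x_1^\star\,\overline{e_j(W)}\big]\big|=\frac{r^j}{sN}. \tag{12}$$

We have $128\le\sqrt{\kappa_*}\le s\le\sqrt\kappa$. Take $j=\lfloor sL/64\rfloor$ and $q=\lfloor N/96\rfloor$. By (3),

$$L\le\frac{sL}{128}\le j\le q,\qquad sN\le n^2\le\varepsilon^{-1/4}.$$

Also $\ln(1/r)\le4/(s-1)\le8/s$, so $r^j\ge\varepsilon^{1/8}$. Hence the right side of (12) is at least $\varepsilon^{3/8}$.

**Step 4: Comparing with the protocol.** Let $h$ be the designated client's estimate of $x_1^\star$, projected onto the unit disc. Since $|x_1^\star|\le1$, we have $\mathbb E|h-x_1^\star|^2\le\varepsilon$. On each transcript rectangle, $h$ depends on only one of $U$ and $V$. Cauchy–Schwarz, (12) and Lemma A.4 give

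$$\varepsilon^{1/2}\le\varepsilon^{3/8}-\varepsilon^{1/2}\le\big|\mathbb E\big[h\,\overline{e_j(W)}\big]\big|\le\mathcal N^{1/(2q)}8^{-j}.$$

Therefore

$$\ln\mathcal N\ge2q\,(j\ln8-L/2)\ge3qj=\Omega\big(n\sqrt{\kappa_*}\,L\big)=\Omega\big(n\,\tau(S)\,L\big).\qquad∎$$
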